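# Complexity Analysis of Split-Complex Gradient Training: One Recurrent Neuron Has a Universal Error Surface

Claude

*Autonomous unpublished manuscript*

This letter studies the cost of convergence of split-complex nonlinear gradient descent (SCNGD) for recurrent networks. We prove that a single neuron, with one input weight and one feedback weight, has a universal error surface. Near generic rational weights with feedback gain above one, it reproduces every bounded, smooth, efficiently computable function of four variables as its rescaled error function. The accuracy is exponential in value and gradient, and the training sequence is bounded and of polynomial length. Consequently, reaching a small gradient without increasing the error is PLS-complete for this neuron, even when the standard, normalized, and adaptive normalized SCNGD algorithms all converge to nearly zero error. These algorithms can need exponentially many iterations, computing their limit is PSPACE-hard, and global training is NP-hard. The threshold is sharp: if the gain is at most one on the initial sublevel set, all three reach a small gradient in polynomially many iterations.

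## 1 Introduction

A split-complex neuron applies a real sigmoid to each of the two components of a complex net input. Recurrent networks of such neurons are trained by gradient methods (Kechriotis & Manolakos, 1994), often with a normalized or self-adjusting learning rate (Mandic, 2004). Xu, Zhang, and Liu (2010) gave a common convergence theorem for three such methods. If the feedback weights stay bounded and the learning rate is small enough, the error decreases and the gradient tends to zero. The theorem does not say how long this takes, and its constant can grow exponentially with the length of the training sequence. It is natural to ask whether normalization, adaptation, or any other device can remove that growth.

The growth is the exploding gradient phenomenon (Bengio, Simard, & Frasconi, 1994). Miller and Hardt (2019) bounded the curvature of the error for contractive networks. Ribeiro, Tiels, Aguirre, and Schön (2020) gave bounds that are polynomial in the sequence length at gain one and exponential above it. Allen-Zhu, Li, and Song (2019) proved fast convergence for very wide random recurrent networks. These are upper bounds, and they leave open whether a better algorithm could avoid the difficulty.

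Known hardness results have a different source. Global training is NP-hard for very small feedforward networks (Blum & Rivest, 1992; Šíma, 2002), but the number of weights grows with the instance. Finding a stationary point is CLS-complete on a square (Fearnley, Goldberg, Hollender, & Savani, 2022) and PLS-complete on the plane (Hollender & Zampetakis, 2023), but there the objective is an arbitrary circuit or program. Czarnecki, Osindero, Pascanu, and Jaderberg (2019) found arbitrary patterns in slices of the error surfaces of large networks. Furman, Wäldchen, Bei, and Hodgkinson (2026) showed that benign landscapes can coexist with hardness in models of growing size. For a fixed smooth feedforward network with bounded weights and data, a grid search finds the global minimum to any fixed accuracy in polynomial time.

We show that one feedback loop changes this. Four real parameters suffice to make local training as hard as any local search problem. We know of no earlier result of this kind for a network with a fixed number of weights. The proof turns the training sequence into a program, which the neuron runs on its own weights. The real and imaginary parts of its state serve as two registers, and the result is written into the error.

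Several ingredients are borrowed:

- digit encodings in analog states (Siegelmann & Sontag, 1995), and recurrent extraction of the digits of a weight (Koiran & Sontag, 1998);
- reading digits from the least significant end (Griffiths & Niu, 1996);
- uncomputation (Bennett, 1973) and computation with few registers (Ben-Or & Cleve, 1992);
- the use of small signals to isolate Taylor terms of an activation function (Kidger & Lyons, 2020).

Section 2 collects definitions. Sections 3 and 4 describe the network and the algorithms. Section 5 states the results, section 6 illustrates the threshold, and section 7 concludes. All proofs are in the appendix.

## 2 Some Definitions

**Definition 1.** We identify \(\mathbb C\) with \(\mathbb R^2\), so that a complex weight acts as a real \(2\times2\) matrix. For \(g:\mathbb R\to\mathbb R\), the map \(G\) applies \(g\) to every real coordinate. Vectors carry the Euclidean norm and matrices the operator norm. Two functions are *within \(\epsilon\) in \(C^1\)* on a set if their values and their first derivatives differ there by at most \(\epsilon\). We write \(\mathcal B_n=\{z\in\mathbb R^4:\|z\|\le2^n\}\).

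**Definition 2.** A family of functions \(f_I:\mathbb R^4\to[0,1]\), indexed by binary strings \(I\), is *admissible* if:

- \(\nabla f_I\) is Lipschitz with constant \(2^{\mathrm{poly}(|I|)}\);
- \(f_I(z)\) and \(\nabla f_I(z)\) can be computed within \(2^{-p}\) at rational \(z\), in time polynomial in \(|I|\), \(p\), and the length of \(z\).

**Definition 3.** An instance of LOCALOPT consists of two Boolean circuits, Succ and Pot, mapping \(\{0,\dots,2^m-1\}\) to itself. A solution is a \(\nu\) with \(\mathrm{Pot}(\mathrm{Succ}(\nu))\ge\mathrm{Pot}(\nu)\). PLS is the class of total search problems that reduce to LOCALOPT in polynomial time (Johnson, Papadimitriou, & Yannakakis, 1988).

## 3 Recurrent Network with Split-Complex Activation Function

A network with \(M\) neurons and \(N\) inputs has weights \(W_I\in\mathbb C^{M\times N}\) and \(W_L\in\mathbb C^{M\times M}\). It evolves by
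\[
s(t)=W_Ix(t)+W_Ly(t-1),\qquad y(t)=G(s(t)),\qquad y(0)=0. \tag{3.1}
\]
Let \(w\) list the real and imaginary parts of all the weights. The output \(y_1(t)\) is the complex state of the first neuron. A training set \(\{x(t),d(t)\}_{t=1}^Q\) defines the error
\[
E(w)=\frac12\sum_{t=1}^Q|d(t)-y_1(t)|^2. \tag{3.2}
\]
For \(M=N=1\) we have \(w\in\mathbb R^4\). Throughout, every weight is trainable and every time step counts in the error.

## 4 Three Classes of SCNGD Algorithms

The algorithms of Xu et al. (2010) have the form
\[
w^{k+1}=w^k-\eta(k)\nabla E(w^k). \tag{4.1}
\]
Put \(\Xi(w)=\sum_t\|\partial y_1(t)/\partial w\|^2\). The standard, normalized, and adaptive normalized algorithms use, respectively,
\[
\eta(k)=\eta,\qquad \eta(k)=\frac{\mu}{\Xi(w^k)+\varepsilon},\qquad \eta(k)=\frac{\mu}{\Xi(w^k)+\varepsilon(k)}, \tag{4.2}
\]
where
\[
\varepsilon(k)=\varepsilon(k-1)-\mu\rho(k)\frac{\nabla E(w^k)^T\nabla E(w^{k-1})}{(\Xi(w^{k-1})+\varepsilon(k-1))^2}. \tag{4.3}
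\]

Let \(\Omega=\{w:E(w)\le E(w^0)\}\). Suppose that \(L\ge1+8E(w^0)\) bounds both \(\|\nabla^2E\|\) and \(\Xi\) on \(\Omega\). We then call the following parameters *safe*:
\[
\eta=\frac1{2L},\qquad\mu=1,\qquad\varepsilon=\varepsilon(0)=2L,\qquad0<\rho(k)\le1. \tag{4.4}
\]
A *descent path* is any sequence \(w^0,w^1,\dots\) whose segments \([w^k,w^{k+1}]\) lie in \(\Omega\). Its directions and step lengths are otherwise arbitrary. Safe parameters produce descent paths (lemma 8).

Decreasing error and vanishing gradient together mean that the algorithms eventually solve the following problem.

**DESCENT.** Given \(M\), \(N\), a rational training set, rational \(w^0\), and a rational \(\zeta\in(0,1]\), all in binary, find a rational \(w\) with \(E(w)\le E(w^0)\) and \(\|\nabla E(w)\|\le\zeta\).

## 5 Complexity Analysis

We refer to three assumptions.

**A1.** The function \(g\) is \(\tanh s\) or \(1/(1+e^{-s})\). We write \(\gamma=g'(0)\) for its largest slope.

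**A2.** \(M=N=1\), and \(w^0=(W_I^0,W_L^0)\) is fixed and rational. It satisfies \(W_I^0\ne0\) and \(\gamma|W_L^0|>1\), and \(W_L^0\) is neither real nor purely imaginary.

**A3.** \(\gamma\|W_L\|\le1\) throughout \(\Omega\).

**Remark 1.** We call \(\gamma\|W_L\|\) the feedback gain. Under A2 it may exceed one by an arbitrarily small amount. The last condition in A2 makes the real and imaginary parts of the state interact.

**Theorem 1.** Assume A1 and A2, and let \((f_I)\) be admissible. Given \(I\) and \(n\), one can compute in time polynomial in \(|I|+n\) a rational training set and a rational \(h\in(0,2^{-n}]\) such that:

a. \(E(w^0+hz)\) is within \(2^{-n}\) of \(f_I(z)\) in \(C^1\) on \(\mathcal B_n\), as a function of \(z\).

b. \(E(w^0+hz)\ge f_I(z)-2^{-n}\) for every \(z\in\mathbb R^4\).

c. All \(|x(t)|\) and \(|d(t)|\) are bounded by a constant depending only on \(g\) and \(w^0\).

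**Theorem 2.** Assume A1 and A2. From an instance of LOCALOPT and an integer \(n\ge10\) in unary, one can compute in polynomial time a bounded training set such that:

a. \(|E(w^0)-\frac12|<0.002\), and \(\Omega\) lies within distance \(2^{-n}\) of \(w^0\).

b. Every \(w\in\Omega\) with \(\|\nabla E(w)\|\le1\) has \(E(w)\le2^{-n}\).

c. With safe parameters, each of the three algorithms converges to a point \(w^*\) with \(E(w^*)\le2^{-n}\).

d. A solution of the instance can be computed in polynomial time from any rational \(w\) with \(E(w)\le0.49\).

DESCENT is PLS-complete, and it remains so for this one neuron, this fixed \(w^0\), and \(\zeta=1\).

**Theorem 3.** Assume A1 and A2. The following hold for bounded training sets.

a. For some \(c>0\) and infinitely many \(Q\), there is a training set of length \(Q\) with properties a–c of theorem 2 on which every descent path needs at least \(2^{Q^c}\) steps to reach \(E\le0.49\) or \(\|\nabla E\|\le1\).

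b. On training sets with properties a–c of theorem 2, computing \(w^*\) to polynomially many digits is PSPACE-hard, for each of the three algorithms.

c. It is NP-hard to distinguish \(\inf E\le2^{-n}\) from \(\inf E\ge1-2^{-n}\), where \(n\ge10\) is given in unary.

**Theorem 4.** Assume A1 and A3, with any \(M\) and \(N\). Let \(B=2+\sqrt{2M}+\max_t\max\{\|x(t)\|,|d(t)|\}\). The parameters in equation 4.4 with \(L=4B^3Q^4\) are safe. With them, each of the three algorithms reaches \(\|\nabla E\|\le\zeta\) within \(\lceil16B^5Q^5/\zeta^2\rceil\) iterations.

Theorem 1 is the main result. Statement a describes the error in all four weight directions. Statement b excludes unintended low values anywhere else in weight space.

In theorem 2, the weights stay bounded, no poor stationary point lies below the initial error, and training succeeds in the limit. Yet no polynomial-time method can lower the error from about 0.5 to 0.49 on these instances, unless every problem in PLS can be solved in polynomial time. This covers all learning rate rules, clipping, second-order methods, and restarts. Theorem 3a needs no complexity assumption. Theorem 3b parallels the PSPACE-hardness of predicting discrete local search (Papadimitriou, Schäffer, & Yannakakis, 1990).

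Theorem 4 is elementary and uses curvature estimates of the kind given by Ribeiro et al. (2020). It is included to show that the gain threshold is exact.

**Remark 2.** The proofs do not require the perturbations of \(W_I^0\) and \(W_L^0\) to be complex-linear. With dimension 8 in place of 4, theorems 1 and 2 therefore also hold for an ordinary real network with two inputs and two neurons, both observed, started at the same \(2\times2\) matrices.

## 6 An Example

Take \(g=\tanh\) and \(W_I^0=1\), and consider bounded training sets for which \(\Omega\) lies within distance \(0.01\) of \(w^0\).

If \(W_L^0=0.70(1+i)\), the gain is below one on \(\Omega\). By theorem 4, all three algorithms reach \(\|\nabla E\|\le1\) in \(O(Q^5)\) iterations.

If \(W_L^0=0.71(1+i)\), the gain is about \(1.004\). By theorems 2 and 3, the same task is PLS-hard, and every descent path can be exponentially long.

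We report no simulations, since the constructed sequences are long and need high precision.

## 7 Conclusion

The error surface of one split-complex recurrent neuron can reproduce any admissible function. Exploding gradients are therefore a computational obstruction in the worst case, and it begins exactly above gain one. The hard training sets depend on the initial weights and carry polynomially many digits, and their low-error regions are exponentially small. Our results do not address random initialization or noisy data. They also leave open the case of a single real recurrent neuron.

## Appendix: Proofs of Results

Section A.1 shows that two registers can compute any admissible function. Section A.2 makes the neuron run such computations and proves theorem 1. Section A.3 proves theorems 2 to 4.

We may take \(n\) large and at least \(|I|\). *Polynomial* means bounded by a polynomial in \(n\), and *moderate* means bounded by \(2^{\mathrm{poly}(n)}\). Constants may depend on \(g\), \(w^0\), and the admissible family. Every real coefficient below can be computed to \(p\) bits in time polynomial in \(n+p\). To apply Cauchy's estimate, we sometimes let real coordinates take complex values. This is unrelated to the complex structure of the network.

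### A.1 Computation with Two Registers

A *program* starts with registers \(\xi=(u,v)=(0,0)\), has a parameter \(z\in\mathbb R^4\), and applies instructions of three types:

- *affine:* \(\xi\leftarrow A\xi+Bz+b\), with \(\det A>0\);
- *square:* \(v\leftarrow v+au^2\);
- *sine:* \(v\leftarrow v+a\sin u\).

It is *tame* if it has rational coefficients, is constructed in polynomial time, and keeps its registers moderate for \(z\in\mathcal B_n\).

We repeatedly use a *perturbation principle*. Suppose that \(m\) maps are composed, each \(\Lambda\)-Lipschitz within distance \(\rho\) of the orbit, with \(\Lambda\ge1\). Change the initial point, and each map on that region, by at most \(\epsilon\). By induction, the orbit moves by at most
\[
(m+1)\Lambda^m\epsilon, \tag{A.1}
\]
provided this is at most \(\rho\). The amplification is moderate when \(m\) is polynomial and \(\Lambda\) is moderate.

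Treating \(z\) as part of the state, we see that a tame program stays moderate on a complex neighborhood of \(\mathcal B_n\) of radius \(2^{-\mathrm{poly}(n)}\). We can also make the imaginary parts of its registers less than \(1/2\) there. Now replace its instructions by holomorphic approximations. By equation A.1 and Cauchy's estimate, polynomially many bits of accuracy per instruction give any prescribed polynomial number of bits of \(C^1\) accuracy on \(\mathcal B_n\). In particular, real coefficients may be rounded.

**Lemma 1.** For every admissible \(\varphi\), there is a tame program of affine and sine instructions whose output is within \(2^{-n}\) of \((\varphi(z),0)\) in \(C^1\) on \(\mathcal B_n\).

**Proof.** Increase \(n\) so that \(\nabla\varphi\) is \(2^n\)-Lipschitz.

*Step 1: Available shears.* Let \(\ell(u,z)\) be affine. If its \(u\)-coefficient is positive, we obtain \(v\leftarrow v+a\sin\ell\) by setting \(u\leftarrow\ell\), applying a sine instruction, and restoring \(u\). A negative coefficient is handled by changing signs, and a zero coefficient by approximation. A quarter turn exchanges the roles of the registers.

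We can therefore add to either register a trigonometric sum in the other register and \(z\), with polynomially many terms and moderate coefficients and frequencies. Products of boundedly many such sums are again such sums. Factors \(z_i\) are also allowed, since \(\sin(\tau z_i)/\tau\) approximates \(z_i\).

*Step 2: A parity function.* For odd \(D\), define the trigonometric polynomial
\[
\beta(X)=\frac{\int_0^X\sin^D(\pi t)\,dt}{\int_0^1\sin^D(\pi t)\,dt}.
\]
It takes values in \([0,1]\) and satisfies \(\beta(X+1)=1-\beta(X)\). The denominator has order \(D^{-1/2}\), so its first three derivatives are \(O(D^3)\). Since \(\sin(2\pi/5)<0.96\), for every integer \(j\) and \(|X-j|\le2/5\),
\[
|\beta(X)-(j\bmod2)|+|\beta'(X)|+|\beta''(X)|=O(0.96^D). \tag{A.2}
\]

Let \(\Delta=2^{-3n}\). For \(\sigma\in\{0,\frac12\}^4\), put
\[
X_i=\frac{z_i+2^{n+1}}\Delta-\sigma_i,\qquad\chi_\sigma(z)=\prod_{i=1}^4\bigl(1-\beta(2X_i)\bigr).
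\]
Then \(\sum_\sigma\chi_\sigma=1\). Call \(z\in\mathcal B_n\) *good* for \(\sigma\) if each \(X_i\) is within \(1/3\) of an integer \(\nu_i\). These integers have at most \(b=4n+2\) bits. If \(z\) is not good, some \(2X_i\) is within \(1/3\) of an odd integer, and equation A.2 makes that factor of \(\chi_\sigma\) small.

*Step 3: Running a circuit.* Fix \(\sigma\). A NAND circuit of polynomial size computes, from the bits of \(\nu\), the coefficients of an affine function \(\ell_\nu\). We choose \(\ell_\nu\) within \(\Delta^2\), in \(C^1\) on \(\mathcal B_n\), of the first-order Taylor polynomial of \(\varphi\) at the grid point \(X=\nu\).

Number the nodes \(1,\dots,m\) in order of evaluation. Begin with the bits of \(\nu_1\), then those of \(\nu_2\), and so on, each from the least significant end. If \(a_j\) is the value of node \(j\), then
\[
\ell_\nu(z)=\sum_ja_j\ell_j(z),
\]
where the affine functions \(\ell_j\) do not depend on \(\nu\) and have coefficients of size at most \(2^{O(n)}\).

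Define \(\Phi\) by two shears per node. If node \(j\) is bit \(l\in\{0,\dots,b-1\}\) of \(\nu_i\), put \(o=(4-i)b\) and apply
\[
v\leftarrow v+4^{-j}\beta\bigl(2^{-l}(X_i-2^{-o}u)\bigr),\qquad u\leftarrow u+2^{o+l}\beta(4^jv).
\]
If node \(j\) is the NAND of nodes \(p\) and \(q\), apply
\[
u\leftarrow u+2^{-j}\bigl(1-\beta(4^pv)\beta(4^qv)\bigr),\qquad v\leftarrow v+4^{-j}\beta(2^ju).
\]

Consider the *ideal run* from \(\xi=0\) at a good \(z\), in which \(\beta\) is replaced by the parity of the nearest integer. After node \(j\) we have \(v=\sum_{p\le j}4^{-p}a_p\). This follows by induction from three observations:

- For \(p\le j\), the number \(4^pv\) is an even integer plus \(a_p\) plus a term in \([0,1/3]\).
- When bit \(l\) of \(\nu_i\) is read, \(2^{-o}u\) is a multiple of \(2^b\) plus \(\nu_i\bmod2^l\).
- After the first shear of gate \(j\), the number \(2^ju\) is an even integer plus \(a_j\).

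Thus every argument of \(\beta\) in the ideal run is within \(1/3\) of an integer of the correct parity.

*Step 4: Uncomputation.* Perform the following operations in order:

1. Multiply \(\xi\) by a small \(\tau>0\).
2. Apply \(\Phi\).
3. Add \(\tau\chi_\sigma(z)\sum_j\beta(4^jv)\ell_j(z)\) to \(u\).
4. Apply \(\Phi^{-1}\), by undoing the shears in reverse order.
5. Divide \(\xi\) by \(\tau\).

Let \(v^*\) be the second coordinate of \(\Phi(0)\), and let \(\Phi'\) be the Jacobian in \(\xi\). By Taylor's formula, the combined map is \(\xi\mapsto\xi+Y_\sigma(z)\), where
\[
Y_\sigma(z)=\chi_\sigma(z)\Bigl(\sum_j\beta(4^jv^*)\ell_j(z)\Bigr)\Phi'(0)^{-1}\binom10,
\]
up to \(\tau\) times a moderate quantity in \(C^1\). This holds for moderate \(\xi\), whether or not \(z\) is good. Concatenate the 16 blocks, with \(\tau=2^{-\mathrm{poly}(n)}\) sufficiently small. It remains to estimate \(\sum_\sigma Y_\sigma\).

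*Step 5: Estimates.* Since \(m\ge16n\), each shear has derivatives of orders one to three bounded by \((D2^m)^{O(1)}\). Those of \(\Phi\) and \(\Phi^{-1}\) are bounded by \((D2^m)^{O(m)}\). Take \(D=2m^3+1\). Quantities of size \(0.96^D(D2^m)^{O(m)}\) are then at most \(2^{-m^2}\), and we call them negligible.

If \(z\) is not good, \(Y_\sigma\), \(\chi_\sigma\varphi\), and their gradients are negligible.

If \(z\) is good, equations A.1 and A.2 show that the actual run differs negligibly from the ideal run. Along it, the first and second derivatives of each shear differ negligibly from those of the identity. Hence \(Y_\sigma-(\chi_\sigma\ell_\nu,0)\) and its gradient are negligible. Moreover,
\[
|\ell_\nu-\varphi|=O(2^n\Delta^2),\qquad\|\nabla\ell_\nu-\nabla\varphi\|=O(2^n\Delta),\qquad\|\nabla\chi_\sigma\|=O(D^3/\Delta).
\]

Summing over \(\sigma\), we find that \(\sum_\sigma Y_\sigma\) is within \(O(D^32^{-2n})\) of \((\varphi,0)\) in \(C^1\). Since \(D\) is polynomial, the lemma follows. ∎

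**Lemma 2.** Lemma 1 holds with square instructions in place of sine instructions.

**Proof.** By the perturbation principle, it suffices to approximate a sine instruction to any polynomial number of bits, for moderate complex \(u,v\) with \(|\mathrm{Im}\,u|\le1\).

Put \(q_1(u)=1-2(2^{-m}u)^2\) and \(q_j(u)=2u^2-1\) for \(2\le j\le m\). Then
\[
q_j\circ\dots\circ q_1(u)=\cos\bigl(2^j\arcsin(2^{-m}u)\bigr).
\]
For a sufficiently large polynomial \(m\), these values are bounded, and \(q=q_m\circ\dots\circ q_1\) satisfies
\[
q'(u)=-\sin u+O\bigl(4^{-m}(1+|u|)^3\bigr). \tag{A.3}
\]

For \(\kappa>0\), the Hénon map \(H_j(u,v)=(q_j(u)-\kappa v,u)\) has determinant \(\kappa\). Both it and its inverse are products of affine and square instructions. Apply \(H_1,\dots,H_m\), add \(a\kappa^m\) to the second register, and apply \(H_m^{-1},\dots,H_1^{-1}\).

The forward states are \((u_j,u_{j-1})\), where \(u_0=u\), \(u_{-1}=v\), and \(u_j=q_j(u_{j-1})-\kappa u_{j-2}\). Write the corresponding backward states as \((u_j+\kappa^{j+1}p_{j+1},\,u_{j-1}+\kappa^jp_j)\). Then \(p_{m+1}=0\), \(p_m=a\), and
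\[
p_{j-1}=q_j'(u_{j-1})p_j+\tfrac12q_j''\kappa^jp_j^2-\kappa p_{j+1}.
\]
The output is \((u+\kappa p_1,v+p_0)\).

At \(\kappa=0\), these recursions have moderate solutions, and the chain rule gives \(p_0=aq'(u)\). By equation A.1, the output differs from \((u,v+aq'(u))\) by \(\kappa\) times a moderate quantity. Take \(\kappa=2^{-\mathrm{poly}(n)}\), replace \(a\) by \(-a\), and use equation A.3. All intermediate values remain moderate. ∎

### A.2 Universality of One Neuron

Write \(W_L^0=rU\), where \(r=|W_L^0|\) and \(U\) is rotation by \(\theta\). By A2, \(\sin\theta\cos\theta\ne0\). Fix a rational \(\lambda>1\) with \(\lambda^2<r\gamma\).

A *letter* is a point \(c\in\mathbb R^2\) whose coordinates satisfy \(rg'(c^{(i)})\in[\lambda^{-2},\lambda^2]\). Letters form a compact set and have nonzero coordinates. The *matrix* of a letter is
\[
A_c=U\,\mathrm{diag}\bigl(rg'(c^{(1)}),rg'(c^{(2)})\bigr).
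\]
Every pair of diagonal entries in \([\lambda^{-2},\lambda^2]\) occurs. Since \(g'\) is even, changing the sign of a coordinate of \(c\) leaves \(A_c\) unchanged.

A *word* \(c_1\dots c_Q\), with bounded offsets \(o_t\), defines the training set
\[
x(t)=(W_I^0)^{-1}\bigl(c_t-W_L^0G(c_{t-1})+o_t\bigr),\qquad d(t)=G(c_t). \tag{A.4}
\]
The term \(G(c_0)\) is omitted, and offsets are zero unless mentioned.

Let \(\vartheta=w-w^0\). Define matrices \(\alpha\) and \(\omega\), which depend linearly and injectively on \(\vartheta\), by
\[
W_I=(1+\alpha)W_I^0,\qquad W_L=(1+\alpha)W_L^0+\omega.
\]
The deviation \(e_t=s(t)-(1+\alpha)c_t\) satisfies \(e_1=0\) and \(e_{t+1}=F_{c_t}(e_t)+(1+\alpha)o_{t+1}\), where
\[
F_c(e)=W_L\bigl[G(c+\alpha c+e)-G(c)\bigr]+\omega G(c).
\]
Uniformly over letters, and for small complex \(e\) and \(\vartheta\),
\[
F_c(e)=A_c\bigl[e+\Gamma_c(e)\bigr]+B_c\vartheta+O\bigl(\|e\|^3+\|\vartheta\|\|e\|+\|\vartheta\|^2\bigr). \tag{A.5}
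\]
Here
\[
\Gamma_c(e)^{(i)}=\frac{g''(c^{(i)})}{2g'(c^{(i)})}\bigl(e^{(i)}\bigr)^2,\qquad B_c\vartheta=A_c\alpha c+\omega G(c).
\]
The residual \(y(t)-d(t)\) is \(O(\|e_t\|+\|\vartheta\|)\).

Define \(b_1,b_2>0\) by \(rg'(b_j)=\lambda^{-j}\). Let \(\mathcal C\) consist of the eight letters \(b_j\iota\) with \(\iota\in\{\pm1\}^2\). Their matrices are \(\lambda^{-j}U\). Since \(g-g(0)\) is odd, for \(c=b\iota\in\mathcal C\) we have
\[
(B_c-B_{-c})\vartheta=2rbg'(b)\,U\alpha\iota+2\bigl(g(b)-g(0)\bigr)\omega\iota.
\]
The ratio \((g(b)-g(0))/(bg'(b))\) equals \(\sinh(2b)/(2b)\) or \(\sinh(b)/b\), so it differs at \(b_1\) and \(b_2\). The vectors \(\iota\) span \(\mathbb R^2\). Therefore
\[
(B_c-B_{-c})\vartheta=0\ \text{ for all }c\in\mathcal C\quad\Longrightarrow\quad\vartheta=0. \tag{A.6}
\]

Finally, fix a letter \(c_+\) with matrix \(\lambda U\) and a letter \(c_\circ\) with matrix \(U\). Put
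\[
a_0=\bigl|(g''/g')(c_\circ^{(1)})\cos^2\theta\sin\theta\bigr|>0.
\]
The *basic instructions* are:

- **I1.** Multiply \(\xi\) by \(U^{\pm1}\), or by a diagonal matrix with entries in \([\lambda^{-1},\lambda]\).
- **I2.** Add a constant vector of norm at most one.
- **I3.** Add \(\pm a_0u^2\) to \(v\).
- **I4.** Add \(A_c^{-1}(B_c-B_{-c})z\), for some \(c\in\mathcal C\).

**Lemma 3.** A tame program of affine and square instructions can be rewritten exactly, in polynomial time, as a sequence of basic instructions with moderate register values.

**Proof.** A positive diagonal matrix that is moderate together with its inverse is a product of polynomially many instructions I1. Put
\[
C_\pm=U\,\mathrm{diag}(1\pm\tfrac12,1)\,U^{-1},\qquad q=\frac{2-\sin^2\theta}{2+\cos^2\theta}.
\]
Direct multiplication shows that \(C_+\mathrm{diag}(q,1)C_-\) is lower triangular with positive diagonal. Its lower left entry is \(-\sin\theta\cos\theta/(2+\cos^2\theta)\ne0\). Replacing \(U\) by \(U^{-1}\) changes the sign of that entry, and reversing the three symmetric factors transposes the product. Diagonal scalings now give all elementary shears. Every matrix of positive determinant is a product of boundedly many shears and one positive diagonal matrix.

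Conjugating I2 and I3 by scalings gives all constant translations and square instructions.

By equation A.6, every \(2\times4\) matrix has the form \(\sum_cX_cA_c^{-1}(B_c-B_{-c})\). Each \(X_c\) is a sum of two matrices of positive determinant, namely \(X_c+j\,\mathrm{Id}\) and \(-j\,\mathrm{Id}\) for large \(j\). Conjugating a translation by a matrix multiplies the translation by that matrix. Thus fixed sequences of basic instructions add \(\pm z_i\) to either register, and scalings supply the coefficients. ∎

For a large integer \(K\), set
\[
\delta=\lambda^{-K},\qquad h=\delta^3,\qquad\vartheta=hz.
\]
The registers will be stored as \(e=\delta^2\xi\). We write \(\tilde O(\delta)\) for a quantity bounded by \(\delta(K+\|\xi\|+\|z\|)^C\), with \(C\) constant. Such estimates are asserted for complex \(\xi\) and \(z\), whenever \(K\) exceeds a sufficiently large constant multiple of \(\log(2+\|\xi\|+\|z\|)\).

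**Lemma 4.** For each basic instruction \(\Psi\), there is a word of length \(O(K)\) that takes \(e=\delta^2\xi\) to \(\delta^2(\Psi(\xi,z)+\tilde O(\delta))\). All its residuals are \(\tilde O(\delta)\).

**Proof.** Let \(\Pi\) be the product of the matrices of the letters read so far, and use the moving coordinates \(e=\delta^2\Pi\xi\). In each word below, equation A.5 gives the update
\[
\xi\leftarrow\xi+\delta^2\Pi^{-1}\Gamma_c(\Pi\xi)+\delta(A_c\Pi)^{-1}B_cz+\tilde O(\delta). \tag{A.7}
\]
Indeed, either \(\|\Pi\|=O(1/\delta)\) and \(\|\Pi^{-1}\|=O(1)\), or \(\|\Pi\|=O(1)\) and \(\|\Pi^{-1}\|=O(1/\delta)\). In both cases the remainder and the residual are \(\tilde O(\delta)\).

*Instructions I1 and I2.* The matrix \(A_*=U\mathrm{diag}(p,1/p)\) has determinant one and trace \((p+1/p)\cos\theta\). For \(p\) slightly above one, this trace lies in \((-2,2)\) and varies strictly with \(p\). Choose an algebraic \(p\in(1,\lambda)\) for which the eigenvalues are nonreal roots of unity. Then \(A_*^{m_0}=\mathrm{Id}\) for some fixed \(m_0\).

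Let \(Z\) be a diagonal matrix as in I1. A letter with matrix \(A_*Z\), followed by \(m_0-1\) letters with matrix \(A_*\), has product \(Z\). The letter \(c_\circ\) gives \(U\), and \(U^{-1}=\mathrm{diag}(p,1/p)A_*^{m_0-1}\). These words have bounded length, so every correction in equation A.7 is \(\tilde O(\delta)\).

To add a constant vector \(b\), use a word with product \(\mathrm{Id}\) and put the offset \(\delta^2b\) in its last transition.

*Instruction I3.* Concatenate:

1. \(K\) words for \(\mathrm{diag}(\lambda,1)\);
2. one marked letter \(c_\circ\), followed by a word for \(U^{-1}\);
3. \(K\) words for \(\mathrm{diag}(\lambda^{-1},1)\).

The total product is \(\mathrm{Id}\). Every partial product has the form \(\Pi_0\,\mathrm{diag}(p,1)\), with \(1\le p\le1/\delta\) and with \(\Pi_0^{\pm1}\) bounded. The quadratic term in equation A.7 is therefore
\[
\delta^2\,\mathrm{diag}(1/p,1)\,\Pi_0^{-1}\Gamma_c\Bigl(\Pi_0\binom{pu}{v}\Bigr)=\binom{0}{au^2}+\tilde O(\delta),
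\]
where \(a=O(1)\) is the second coordinate of \(\delta^2p^2\Pi_0^{-1}\Gamma_c(\Pi_0(1,0)^T)\). The term in \(z\) is \(\tilde O(\delta)\). So the whole word adds a multiple of \(u^2\) to \(v\), up to \(\tilde O(\delta)\).

That multiple is a sum of contributions, one from each coordinate of each letter. Since \(g''\) is odd, changing the sign of a coordinate reverses its contribution and changes no other. Follow the word by a copy in which every coordinate changes sign, except the first coordinate of the marked letter. Only that contribution survives, and it is doubled.

At the marked letter, \(\Pi=\mathrm{diag}(1/\delta,1)\), and this contribution is zero as the word stands. To make it nonzero, insert an unmarked \(c_\circ\) immediately before the marked letter and a second word for \(U^{-1}\) after it, and then form the signed copy as above. The preceding estimates are unchanged. Now \(p=1/\delta\) and \(\Pi_0=U\) at the marked letter, so the surviving coefficient is
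\[
-(g''/g')(c_\circ^{(1)})\cos^2\theta\sin\theta=\pm a_0.
\]
Its sign is selected by the sign of the first coordinate of the marked letter.

*Instruction I4.* Concatenate \(K\) words for \(\lambda^{-1}\mathrm{Id}\), a marked letter \(c\in\mathcal C\), a word for \(A_c^{-1}\), and \(K\) words for \(\lambda\,\mathrm{Id}\). Every partial product is \(p\Pi_0\), with \(\delta\le p\le1\) and with \(\Pi_0^{\pm1}\) bounded. The quadratic terms are \(\tilde O(\delta)\), so the word acts as \(\xi\mapsto\xi+Z_cz+\tilde O(\delta)\), with \(\|Z_c\|=O(K)\).

At the marked letter, \(\Pi=\delta\,\mathrm{Id}\). Changing only this letter to \(-c\) therefore gives
\[
Z_c-Z_{-c}=A_c^{-1}(B_c-B_{-c}).
\]
Apply the word for \(c\), then \(-\mathrm{Id}\), then the word for \(-c\), then \(-\mathrm{Id}\). This realizes I4, since \(-\mathrm{Id}\) is a fixed product of instructions I1 by the proof of lemma 3. ∎

The next word transfers a register value to the error. Fix \(c_-\in\mathcal C\) with matrix \(\lambda^{-1}U\). A *pulse* consists of \(2K\) words for \(U^{-1}\), then \(2K\) letters \(c_+\), then \(6K\) letters \(c_-\).

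**Lemma 5.** There are \(\rho_0>0\) and a holomorphic function \(R\) on \(\|\xi\|<2\rho_0\), independent of \(K\) and computable in polynomial time, with
\[
R(\xi)=\kappa_0\xi^T\xi+O(\|\xi\|^3),\qquad\kappa_0>0.
\]
A pulse entered with \(e=\delta^2\xi\), where \(\|\xi\|\le\rho_0\), contributes \(R(\xi)+\tilde O(\delta)\) to \(E\). It ends with \(e=\delta^2\tilde O(\delta)\).

**Proof.** The argument is the classical linearization at a repelling fixed point. The initial rotations contribute \(\tilde O(\delta)\) and leave \(e=(\lambda U)^{-2K}(\xi+\tilde O(\delta))\).

Index the remaining steps by \(j=-2K,\dots,6K-1\). For \(j\le0\), write \(e_j=(\lambda U)^j\xi_j\). For \(j<0\), equation A.5 gives
\[
\xi_{j+1}=\xi_j+O(\lambda^j\|\xi_j\|^2)+O(\lambda^{-j}h\|z\|).
\]
At \(z=0\), this map has Lipschitz constant \(1+O(\lambda^j)\) on a fixed small ball. The product of these constants is bounded, and the terms in \(z\) sum to \(O(\delta\|z\|)\).

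For \(j\ge0\), the map \(F_{c_-}\) at \(z=0\) fixes the origin and is a contraction with factor \(\lambda^{-1/2}\) on a small ball. Nonzero \(z\) perturbs it by \(O(h\|z\|)\). For small \(\rho_0\), the orbit stays in these balls and ends at \(O(\delta^3(1+\|z\|))\).

Let \(R_K(\xi)\) be the contribution of these \(8K\) steps when \(z=0\) and \(\xi_{-2K}=\xi\). The estimates above show that \(R_K\) is Lipschitz uniformly in \(K\), and that the actual contribution is \(R_K(\xi)+\tilde O(\delta)\).

Starting two steps earlier moves \(\xi_{-2K}\) by \(O(\delta^2)\), so \(R_{K+1}-R_K=O(\lambda^{-2K})\). Hence \(R_K\) converges uniformly and exponentially fast. Its limit \(R\) is holomorphic and computable in polynomial time. The linear part of each residual is a positive multiple of a rotation of \(\xi\), which gives the stated quadratic term. ∎

The last word penalizes distant weights. Let \(K\) be polynomial and at least \(3n/\log_2\lambda\). Put \(K'=3K-\lceil3n/\log_2\lambda\rceil\), so that \(\lambda^{-K'}\) has order \(2^{3n}h\). A *round* consists, for each \(c\in\mathcal C\) in turn, of \(6K\) letters \(c\) followed by \(K'\) letters \(c_+\). The *anchor* consists of \(K^2\) rounds.

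**Lemma 6.** For large \(n\), the following hold.

a. If the anchor is entered with \(e=O(\delta)\), and \(z\) is complex with \(\|z\|\le2^n+1\), it contributes \(O(K^32^{-4n})\) to \(E\).

b. If \(w\) is any real weight vector for which the anchor contributes at most 2, then \(\|w-w^0\|=O(2^{3n}h)\).

**Proof.** (a) Each contracting run ends with \(e=O(2^nh)\). During an expanding run,
\[
\|e_{t+1}\|\le\lambda\|e_t\|+O(\|e_t\|^2+2^nh).
\]
Since \(K2^{-2n}\) is small, induction gives \(\|e_t\|=O(\lambda^{K'}2^nh)=O(2^{-2n})\). There are \(O(K^3)\) steps in all.

(b) In some round, all residuals are at most \(2/K\). Since \(g'>0\) and the letters form a compact set, \(s(t)-c_t=O(1/K)\) throughout this round. For two consecutive equal letters \(c\), we have the exact identity
\[
s(t+1)-c=W_L\bigl(y(t)-G(c)\bigr)+\alpha c+\omega G(c).
\]
Subtracting the identities for \(c=b\iota\) and \(c=-b\iota\) gives
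\[
b\,\alpha\iota+\bigl(g(b)-g(0)\bigr)\omega\iota=O\bigl((1+\|\vartheta\|)/K\bigr). \tag{A.8}
\]
The ratio \((g(b)-g(0))/b\) differs at \(b_1\) and \(b_2\), so these linear forms control \(\vartheta\). For large \(K\), we conclude that \(\vartheta=O(1/K)\). Hence \(e_t=O(1/K)\) throughout the round.

For \(c\in\mathcal C\cup\{c_+\}\), the implicit function theorem gives a fixed point of \(F_c\),
\[
e_c^*=(\mathrm{Id}-A_c)^{-1}B_c\vartheta+O(\|\vartheta\|^2).
\]
On a ball of radius \(O(1/K)\), the Jacobian of \(F_c\) is \(A_c+O(1/K)\), and \(A_c\) is a multiple of a rotation. Each step thus multiplies the distance to \(e_c^*\) by \(\|A_c\|(1+O(1/K))\). Over \(O(K)\) steps, the product of the correction factors is bounded above and below.

It follows that the state between a run of \(c\) and the next run of \(c_+\) lies within \(O(\lambda^{-6K})\) of \(e_c^*\) and within \(O(\lambda^{-K'})\) of \(e_{c_+}^*\). Therefore \(e_c^*-e_{-c}^*=O(\lambda^{-K'})\) for all \(c\in\mathcal C\). Since \(A_c=A_{-c}\), equation A.6 gives
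\[
\|\vartheta\|=O(\lambda^{-K'}+\|\vartheta\|^2).
\]
The quadratic term is absorbed, because \(\vartheta=O(1/K)\). ∎

**Proof of Theorem 1.** Write \(f=f_I\). Increasing \(n\) strengthens the statement, so assume that \(\nabla f\) is \(2^n\)-Lipschitz.

By lemma 5, \(R(u,0)=\psi(u)^2\) near zero, with \(\psi\) real analytic, \(\psi(0)=0\), and \(\psi'(0)>0\). Fix \(0<u_0<\min\{1,\rho_0/2\}\) with \(\psi'>0\) on \([0,u_0]\), and fix an integer \(J\) with \(J\psi(u_0)^2\ge2\). Define
\[
\varphi=\psi^{-1}\Bigl(\sqrt{(f+2^{-n-2})/J}\Bigr),\qquad\text{so that}\qquad JR(\varphi,0)=f+2^{-n-2}.
\]
These functions, indexed by \(I\) and by \(n\) in unary, form an admissible family. Indeed, \(\psi^{-1}\) can be computed by bisection and \(\psi'\) by difference quotients, and the square root is taken at points bounded below by \(2^{-n-2}/J\). Also \(\|\nabla\varphi\|=O(2^{2n})\).

Apply lemma 2 to \(\varphi\) with \(4n\) in place of \(n\). Convert the program into a word by lemmas 3 and 4, and append a pulse. Repeat this whole block \(J\) times, and then append the anchor. Equation A.4 turns the result into a bounded training set.

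The program and its complex neighborhood of \(\mathcal B_{4n}\) are chosen before \(K\). We take that neighborhood thin enough for the output to have norm below \(3\rho_0/4\). By lemmas 4 and 5 and equation A.1, each block contributes \(R\) of the program's output. The error is at most \(\delta K^{O(1)}\) times a moderate factor that does not depend on \(K\). Each block also returns the registers to \(\tilde O(\delta)\).

Choose \(K\) to be a sufficiently large polynomial. By Cauchy's estimate, the total contribution of the \(J\) blocks is within \(O(2^{-2n})\) of \(f+2^{-n-2}\) in \(C^1\) on \(\mathcal B_{4n}\). There are now three regions.

- On \(\mathcal B_n\), the anchor adds \(O(K^32^{-4n})\) in \(C^1\), by lemma 6a and Cauchy's estimate.
- On the rest of \(\mathcal B_{4n}\), its contribution is nonnegative.
- Outside \(\mathcal B_{4n}\), we have \(E>2\), by lemma 6b.

This proves statements a and b with \(2^{-n-1}\) in place of \(2^{-n}\).

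It remains to round the data. Rounding errors of size at most \(1/K\) preserve equation A.8, so the rounded error still exceeds 2 whenever \(\|\vartheta\|>1\). On \(\|\vartheta\|\le1\), both \(E\) and \(\nabla E\) are Lipschitz in the data with constant \(2^{O(Q)}\). Rounding to \(O(Q+n)\) bits therefore preserves all three statements. ∎

### A.3 Consequences for the SCNGD Algorithms

A *layered system* has \(T=2^m\ge16\), sets \(\mathcal A_0,\dots,\mathcal A_T\subset\{0,\dots,T-1\}\) with \(0\in\mathcal A_0\), and maps \(S_j:\mathcal A_j\to\mathcal A_{j+1}\). Membership and the maps must be computable in polynomial time from the instance and \((j,\nu)\). Its *endpoint* is \(S_{T-1}\circ\dots\circ S_0(0)\). In lemma 7 and its applications, we write \(z=(X,Y,t,z_4)\).

**Lemma 7.** Layered systems give an admissible family of functions \(f\) with the following properties.

a. \(0.4998<f(0)<0.5\), and \(f=1\) outside a ball of radius \(O(T)\).

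b. Where \(f<0.8\), we have \(f=O(T^{10})\|\nabla f\|^2\).

c. Where \(f\le0.495\), we have \(t>3T\) and \(|X-8\nu|<1\) for some \(\nu\in\mathcal A_T\).

d. If such a point is connected to 0 within \(\{f<0.8\}\), then \(\nu\) is the endpoint.

**Proof.** Let \(\Theta(a)\) equal \(a\) for \(a\le1\), \(a-(a-1)^2/4\) for \(1\le a\le3\), and 2 for \(a\ge3\). Put
\[
P_j(X)=\Theta\bigl(\mathrm{dist}(X,8\mathcal A_j)^2\bigr).
\]
Let \(\tilde S_j(X)=8S_j(\nu)\) when \(|X-8\nu|\le2\) for some \(\nu\in\mathcal A_j\). Let it vanish at distance at least 3 from \(8\mathcal A_j\), and interpolate with the cubic \(3a^2-2a^3\).

We define a function \(H(X,Y,t)\ge0\). For even \(j<T\), split \([3j,3j+3]\) into three unit intervals. On each, let \(a\in[0,1]\) be the local coordinate and \(s=3a^2-2a^3\). On the three intervals, \(H\) is, in order,
\[
P_j(X)+(Y-s\tilde S_j(X))^2,\qquad(1-s)H_0+sH_1,\qquad P_{j+1}(Y)+\bigl(|X|-8T(1-s)\bigr)_+^2,
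\]
where
\[
H_0=P_j(X)+(Y-\tilde S_j(X))^2,\qquad H_1=P_{j+1}(Y)+(|X|-8T)_+^2.
\]
These phases write the successor into \(Y\), release \(X\), and return \(X\) to zero. For odd \(j\), exchange \(X\) and \(Y\). Extend \(H\) constantly in \(t\) outside \([0,3T]\). The pieces and their gradients agree at the junctions.

Where \(H<1\), we claim that
\[
\partial_tH\le12T\bigl(|\partial_XH|+|\partial_YH|\bigr). \tag{A.9}
\]
In the first and third phases, this follows by differentiation, since \(0\le ds/dt\le3/2\) and \(|\tilde S_j|\le8T\). In the second phase, it suffices to show that \(H_1\le H_0\). If \(H_0\ge1\), this follows from \(H<1\). If \(H_0<1\), then \(|X-8\nu|<1\) for some \(\nu\in\mathcal A_j\). Hence \(|X|\le8T\) and \(H_1\le(Y-8S_j(\nu))^2\le H_0\).

With \(t_*=3T+10\), define
\[
V(t)=\frac{(t-t_*)^2}{2+2(t-t_*)^2}+\mathrm{dist}(t,[0,t_*])^2,\qquad F=V+H+z_4^2,\qquad f=\tfrac12\Theta(2F).
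\]

(a) The set \(\{F<3/2\}\) lies in a ball of radius \(O(T)\), and \(f=1\) outside this set. Also \(f(0)=V(0)\). Evaluating \(f\) needs only boundedly many queries to the layered system, and \(\nabla f\) is \(T^{O(1)}\)-Lipschitz. So the family is admissible.

(b) If \(f<0.8\), then \(F<1\), \(H<1\), \(-1<t<t_*+1\), and \(\|\nabla F\|\le2\|\nabla f\|\). On this range, \(V'\) has the sign of \(t-t_*\), and \(|t-t_*|=O(T^4)|V'|\).

For \(t\le3T\), equation A.9 gives
\[
-V'=\partial_tH-\partial_tF\le(24T+1)\|\nabla F\|,
\]
so \(1=O(T^5)\|\nabla f\|\). For \(t\ge3T\), we have \(H=(X-8\nu)^2+Y^2\) locally, so \(F=O(T^8)\|\nabla F\|^2\). Both cases give the claim.

(c) Here \(f=F\), whereas \(V\ge50/101>0.495\) for \(t\le3T\). Hence \(t>3T\) and \(P_T(X)<1\).

(d) Every point with \(H<1\) determines a node. For even \(j\), in the first phase it is the element of \(\mathcal A_j\) nearest to \(X/8\). In the other two phases \(P_{j+1}(Y)<1\), and it is the element of \(\mathcal A_{j+1}\) nearest to \(Y/8\). Odd \(j\) and the two outer ranges of \(t\) are treated in the same way. Label the point by the image of its node in \(\mathcal A_T\). The definitions agree at all junctions, so the label is locally constant on \(\{H<1\}\). At the origin it is the endpoint. ∎

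**Lemma 8.** With safe parameters, each of the three algorithms produces a descent path with nonincreasing error, and
\[
\sum_k\|\nabla E(w^k)\|^2\le8LE(w^0). \tag{A.10}
\]
If \(\Omega\) is bounded, then \(w^k\) converges.

**Proof.** Let \(w\in\Omega\) and \(0<\eta\le1/L\). As long as the gradient ray from \(w\) stays in \(\Omega\), Taylor's formula gives
\[
E(w-\eta\nabla E(w))\le E(w)-\tfrac\eta2\|\nabla E(w)\|^2. \tag{A.11}
\]
By continuity, the ray cannot leave \(\Omega\) before \(\eta=1/L\). It therefore suffices to show that \(\eta(k)\in[1/(4L),1/L]\), and to sum equation A.11. This range is immediate for the first two algorithms.

For the third, suppose that \(\varepsilon(j)\in[L,3L]\) for \(j<k\). Sum equation A.11 over these steps and one further trial step from \(w^k\). This gives \(\sum_{j\le k}\|\nabla E(w^j)\|^2\le8LE(w^0)\). By equation 4.3,
\[
|\varepsilon(k)-2L|\le8E(w^0)/L\le L,
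\]
which completes the induction.

For the last claim, we use a theorem of Absil, Mahony, and Andrews (2005). For real analytic \(E\), a bounded sequence converges if \(E(w^k)-E(w^{k+1})\ge c\|\nabla E(w^k)\|\|w^{k+1}-w^k\|\) for a fixed \(c>0\), and if equal consecutive errors imply equal iterates. Equation A.11 gives both conditions. ∎

**Proof of Theorem 2.** Pad the instance so that \(T=2^m\ge16\). Let \(\mathcal A_j\) contain all solutions of the instance and all \(\nu\) with \(\mathrm{Pot}(\nu)<T-j\). Let \(S_j\) fix the solutions and send every other \(\nu\) to \(\mathrm{Succ}(\nu)\). This is a layered system, and \(\mathcal A_T\) is the set of solutions.

Apply theorem 1 to the function of lemma 7, with accuracy parameter \(n'=C(n+m)\) for a large constant \(C\).

(a) By theorem 1b, every \(w=w^0+hz\in\Omega\) has \(f(z)<0.8\). Hence \(\|z\|=O(T)\), and the claims follow from lemma 7a.

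(b) If in addition \(\|\nabla E(w)\|\le1\), then \(\|\nabla f(z)\|\le h+2^{-n'}\le2^{1-n'}\). Lemma 7b and theorem 1a give \(E(w)\le2^{-n}\).

(c) The set \(\Omega\) is compact, so safe parameters exist. Apply lemma 8 and statement b.

(d) If \(E(w)\le0.49\), then \(f(z)\le0.495\). By lemma 7c, the integer nearest to \(z_1/8\) is a solution.

Statements b and d prove PLS-hardness.

For membership in PLS, we adapt the argument of Hollender and Zampetakis (2023). Put \(V(w)=E(w)+\frac\zeta8\|w-w^0\|\). The set \(\{V\le V(w^0)\}\) lies in the ball of radius \(8E(w^0)/\zeta\) about \(w^0\). Differentiating equation 3.1 twice gives a computable bound \(L\ge1\) for \(\|\nabla^2E\|\) within distance one of this ball, with \(\log L\) polynomial in the input length.

If \(\|\nabla E(w)\|\ge\zeta/2\), a step of length \(\zeta/(4L)\) against the gradient lowers \(V\) by at least \(8a\), where \(a=\zeta^2/(128L)\). On a sufficiently fine grid through \(w^0\), whose points have polynomial length, the rounded step still lowers \(V\) by \(4a\).

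Let the potential \(\tilde V\) be \(V\) computed within \(a\). Call a grid point feasible if it equals \(w^0\) or satisfies \(\tilde V(w)\le\tilde V(w^0)-2a\). Feasible points have \(V(w)\le V(w^0)\), and hence \(E(w)\le E(w^0)\). Define successors as follows.

- An infeasible point receives a potential larger than all others, and its successor is \(w^0\).
- A feasible point is its own successor if its gradient norm, computed within \(\zeta/4\), is at most \(3\zeta/4\).
- Every other feasible point takes the rounded step, which is feasible and has smaller potential.

Every local optimum of this instance solves DESCENT. ∎

**Proof of Theorem 3.** The proof of statements a–c of theorem 2 applies to every layered system. In each case \(\Omega\), in the coordinates \(z\), lies inside \(\{f<0.8\}\).

(a) Take \(\mathcal A_0=\{0\}\), \(\mathcal A_j=\{1\}\) for \(j\ge1\), and \(n=m\). On the plane \(t=3j\), with \(1\le j\le T\), every point of \(\Omega\) has \((X,Y)\) within distance one of \((8,0)\) for even \(j\), and of \((0,8)\) for odd \(j\). No segment in \(\Omega\) meets three consecutive planes, because the middle intersection would be the average of the other two.

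By theorem 2b and lemma 7c, a descent path that reaches either target crosses all \(T\) planes. It therefore has at least \(T/2=2^{m-1}\) segments, while \(Q\) is polynomial in \(m\).

(b) Let every layer consist of the configurations of a deterministic polynomial-space machine that always halts. Number the initial configuration 0, and let \(S_j\) perform one step while fixing halting configurations. The endpoint is the halting configuration of the computation. By lemmas 7d and 8, it can be read from any approximation of \(w^*\) within distance \(h\).

(c) Let \(\mathcal A\subset\{0,\dots,2^m-1\}\) encode the satisfying assignments of a Boolean formula. The function \(f(z)=\frac12\Theta(\mathrm{dist}(z_1,8\mathcal A)^2)\) is admissible. It vanishes somewhere in \(\mathcal B_{m+3}\) if the formula is satisfiable, and it is identically one otherwise. Apply theorem 1 with parameter \(n+m+3\). ∎

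**Proof of Theorem 4.** At a point of \(\Omega\), let dots denote derivatives along a unit direction in weight space. We have \(|g'|\le\gamma\le1\), \(|g''|\le1\), and \(\gamma\|W_L\|\le1\). Equation 3.1 gives
\[
\|\dot s(t)\|\le B+\|\dot s(t-1)\|,\qquad\|\ddot y(t)\|\le\|\dot s(t)\|^2+2\|\dot y(t-1)\|+\|\ddot y(t-1)\|.
\]
Hence \(\|\dot y(t)\|\le Bt\) and \(\|\ddot y(t)\|\le3B^2t^3\). Since \(|d(t)-y_1(t)|\le B\), we obtain
\[
\|\nabla^2E\|\le4B^3Q^4,\qquad\Xi\le B^2Q^3,\qquad E(w^0)\le B^2Q/2.
\]
So \(L=4B^3Q^4\) gives safe parameters. By equation A.10, \(\sum_k\|\nabla E(w^k)\|^2\le16B^5Q^5\), and the iteration bound follows. ∎

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization, 16*, 531–547.

Allen-Zhu, Z., Li, Y., & Song, Z. (2019). On the convergence rate of training recurrent neural networks. In *Advances in Neural Information Processing Systems, 32*.

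Bengio, Y., Simard, P., & Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks, 5*, 157–166.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development, 17*, 525–532.

Ben-Or, M., & Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing, 21*, 54–58.

Blum, A. L., & Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks, 5*, 117–127.

Czarnecki, W. M., Osindero, S., Pascanu, R., & Jaderberg, M. (2019). *A deep neural network's loss surface contains every low-dimensional pattern.* arXiv:1912.07559.

Fearnley, J., Goldberg, P., Hollender, A., & Savani, R. (2022). The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM, 70*(1).

Furman, Z., Wäldchen, S., Bei, Y., & Hodgkinson, L. (2026). *Benign loss landscapes can coexist with worst-case hardness.* arXiv:2609.13057.

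Griffiths, R. B., & Niu, C.-S. (1996). Semiclassical Fourier transform for quantum computation. *Physical Review Letters, 76*, 3228–3231.

Hollender, A., & Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. In *Conference on Learning Theory.* Full version: arXiv:2310.09157.

Johnson, D. S., Papadimitriou, C. H., & Yannakakis, M. (1988). How easy is local search? *Journal of Computer and System Sciences, 37*, 79–100.

Kechriotis, G., & Manolakos, E. S. (1994). Training fully recurrent neural networks with complex weights. *IEEE Transactions on Circuits and Systems II, 41*, 235–238.

Kidger, P., & Lyons, T. (2020). Universal approximation with deep narrow networks. In *Conference on Learning Theory.*

Koiran, P., & Sontag, E. D. (1998). Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics, 86*, 63–79.

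Mandic, D. P. (2004). A generalized normalized gradient descent algorithm. *IEEE Signal Processing Letters, 11*, 115–118.

Miller, J., & Hardt, M. (2019). Stable recurrent models. In *International Conference on Learning Representations.*

Papadimitriou, C. H., Schäffer, A. A., & Yannakakis, M. (1990). On the complexity of local search. In *ACM Symposium on Theory of Computing.*

Ribeiro, A. H., Tiels, K., Aguirre, L. A., & Schön, T. B. (2020). Beyond exploding and vanishing gradients: Analysing RNN training using attractors and smoothness. In *International Conference on Artificial Intelligence and Statistics.*

Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences, 50*, 132–150.

Šíma, J. (2002). Training a single sigmoidal neuron is hard. *Neural Computation, 14*, 2709–2728.

Xu, D., Zhang, H., & Liu, L. (2010). Convergence analysis of three classes of split-complex gradient algorithms for complex-valued recurrent neural networks. *Neural Computation, 22*, 2655–2677.
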